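# How much does it cost to remove a layer from a sparse network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep linear network can be made shallower by multiplying neighboring weight matrices together. We show that this is essentially optimal for natural sparse networks with generic weights, if the shallower network must reach arbitrary accuracy. Let each of $d$ layers be a random $n\times n$ matrix with an average of $D$ nonzero Gaussian entries per row. For fixed $d$, large $n$ and $1\le D\le n^{1/d}$, we prove that with probability at least 99%, flattening to $k<d$ layers multiplies the number of synapses by $\Theta(D^{\lceil d/k\rceil-1})$. Up to a constant, removing one layer is thus as expensive as removing half of them. The same law holds within a factor $3d^3$ for radix-$D$ butterfly networks with generic weights. We also show that removing one layer from a linear network with $k+1$ layers and $s$ synapses can require $\Omega_k(s^{1+1/k})$ synapses, and that this exponent is optimal for $k\le3$. The lower bounds allow the shallower network to use skip connections and nonlinearities such as ReLU or tanh. They all follow from an inequality relating flattening to percolation on the original wiring diagram.

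## I. Introduction

Depth can save resources even in a network with no nonlinearity. A product of sparse matrices is often much denser than its factors, so it pays to apply the factors one at a time. The fast Fourier transform works this way, as do the trainable butterfly and Monarch layers used in machine learning [2, 3].

Lin, Tegmark and Rolnick [1] measured this saving by the *flattening cost*: the factor by which the number of synapses (nonzero weights) must grow when a network is replaced by a shallower one. For a product of two large random sparse matrices of density $p$, they found a cost of about $1/(2p)$. They called for sharper and more comprehensive results of this kind.

All of their linear examples are flattened completely, to a single matrix, so the cost is found by counting nonzero entries. If even one hidden layer may remain, there is a continuum of factorizations to rule out. These can have any width and can exploit cancellations between enormous weights. The goal of this paper is to determine the cost of such partial flattening.

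### A. The staircase: can anything beat merging?

Suppose that a linear network has $d$ layers of synapses, that each neuron feeds about $D$ others, and that we can afford only $k<d$ layers. The obvious strategy is to divide the layers into $k$ consecutive blocks and merge each block into one matrix. Some block must contain at least

$$j\equiv\lceil d/k\rceil \tag{1}$$

layers. Its neurons then feed about $D^j$ others, so the cost is of order $D^{j-1}$.

As a function of $k$, this is a staircase. For $d=10$, it equals $D$ for all of $k=9,8,7,6,5$, and then jumps to $D^2$ at $k=4$. One might hope to smooth out the steps by sharing the work of a deleted layer among the remaining ones, at a cost of $D^{d/k-1}$. We will prove that this is impossible for sufficiently sparse random networks and for butterflies, when the weights are generic and arbitrary accuracy is required.

In Section II, we derive a lower bound that applies to any layered wiring diagram. In Section III, we compare it with earlier work and apply it to regular networks, random networks, the worst case, and inference in a hierarchical generative model. Section IV gives our conclusions, and two longer proofs are placed in the appendices.

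## II. Flattening and percolation

### A. What counts as a flattening?

A *wiring* $G$ of depth $d$ consists of sets of neurons $V_0,\dots,V_d$ and a set of $s$ synapses, each leading from some $V_{i-1}$ to $V_i$. A choice of weights $w=(w_e)$, one for each synapse, gives matrices $A_1,\dots,A_d$ and the linear map

$$M_G(w)=A_d\cdots A_1. \tag{2}$$

The entry $M_G(w)_{ba}$ is the sum of $w^P\equiv\prod_{e\in P}w_e$ over all paths $P$ from input $a$ to output $b$. We call real weights *generic* if they are algebraically independent over $\mathbb Q$. Independent draws from a Gaussian, or from any other distribution with a density, are generic with probability one.

We give the flattened network much more freedom. It may be any directed acyclic graph, and its depth is the largest number of synapses on a directed path. Each non-input neuron applies an activation function to a weighted sum of its predecessors plus a bias. Weights and biases are unrestricted real numbers.

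The activations come from a fixed finite list that includes the identity. We require them to be continuous and definable in a common o-minimal expansion of the real field. This standard tameness condition covers ReLU, the logistic function, tanh, softplus and GELU [13, 14].

For a function $f$ of $n$ variables, let $N_k(f)$ be the smallest $S$ with the following property: for every $\epsilon>0$, some network with depth at most $k$ and at most $S$ synapses approximates $f$ within $\epsilon$, uniformly on $[-1,1]^n$. The flattening cost of the network (2) is

$$C_k\equiv N_k(M_G(w))/s. \tag{3}$$

This corresponds to the $\epsilon\to0$ limit of the synaptic cost in [1], with $k-1$ hidden layers. All our upper bounds use exact, layered, linear networks, so our results also hold if only those are permitted. Throughout, $1\le k<d$, and hence $j\ge2$.

### B. Synapses as parameters

If a linear network has depth $k$, the entries of its matrix are polynomials of degree at most $k$ in its weights. This is the only property of the flattened network that we will use.

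Let $Z_k(G)$ be the smallest $S$ for which there is a matrix-valued polynomial map $\Phi$ on $\mathbb C^S$, of degree at most $k$, such that

$$M_G(w)\in\overline{\Phi(\mathbb C^S)}\quad\text{for all }w\in\mathbb C^s. \tag{4}$$

The bar denotes Zariski closure. Apart from the closure, this is the quantity studied in Raz's theory of elusive functions [5]. It cannot increase if we fix some of the weights or keep only a submatrix. In particular, it cannot increase if we delete synapses or neurons.

**Lemma 1:** *Let $w$ be generic, and let $f$ be differentiable at the origin with Jacobian $M_G(w)$. Then $N_k(f)\ge Z_k(G)$.*

The proof, in Appendix B, linearizes the flattened network at a suitable point. The lemma shows that our lower bounds on $N_k$ also apply to some nonlinear targets, such as the tanh network with wiring $G$, weights $w$ and zero biases.

A bound on $Z_k(G)$ also constrains linear architectures in which $k$ trainable layers share their parameters and are interleaved with any number of fixed layers, such as Fourier transforms. An architecture of this kind needs at least $Z_k(G)$ parameters to approximate all the matrices $M_G(w)$ arbitrarily well.

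### C. A union bound for ideals

Let us first see why merging should be hard to beat. Declare each synapse of $G$ *open* with probability $q$, independently of the others. Suppose that every synapse of the flattened network were a shortcut for a segment of a path in $G$. Each input–output path would be assembled from at most $k$ segments, so one of them would have at least $j$ synapses. Such a segment is open with probability at most $q^j$. With $S$ shortcuts, the expected number of disjoint open paths would therefore be at most $Sq^j$.

A real flattening need not consist of shortcuts. To rescue the argument, we need a union bound that applies to arbitrary polynomials in the weights. Table I shows the translation.

| Percolation | Algebra |
|---|---|
| Synapse $e$ | Variable $u_e$ |
| Set of open synapses | Support of a random monomial |
| Segment with $r$ synapses | Homogeneous polynomial of degree $r$ |
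| Family of segments | Ideal $I$ |
| Probability of $t$ disjoint open segments | Density $\rho(I^t)$ |
| Expected number of disjoint open segments | $\mu(I)$ |

*Table I: The analogy behind the proof.*

Let $K$ be a field, let $R=K[u_1,\dots,u_s]$, and fix $0<q<1$. For a homogeneous ideal $I\ne R$ with degree-$m$ part $I_m$, define

$$\rho(I)\equiv(1-q)^s\sum_{m\ge0}q^m\dim_K I_m,\qquad \mu(I)\equiv\sum_{t\ge1}\rho(I^t). \tag{5}$$

The normalization is such that the same formula gives $\rho(R)=1$.

**Lemma 2:** *If $I$ is generated by homogeneous polynomials of positive degrees $r_1,\dots,r_N$, then*

$$\mu(I)\le\sum_{i=1}^N\frac{q^{r_i}}{1-q^{r_i}}. \tag{6}$$

To see this, consider first a single nonzero generator $g$ of degree $r$. Multiplication by $g^t$ is injective and raises degrees by $rt$, so $\rho(I^t)=q^{rt}$. Thus (6) holds with equality. It remains to show that

$$\mu(I+J)\le\mu(I)+\mu(J) \tag{7}$$

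for any two proper homogeneous ideals.

Fix a degree $m$. The spaces $(I^a)_m$ and $(J^b)_m$, for $a,b\ge0$, form two decreasing chains from $R_m$ to $0$. Any two chains of subspaces of a finite-dimensional space have a common adapted basis, meaning that each subspace in either chain is spanned by some of the basis vectors. This is the Bruhat decomposition; see also [16].

For a vector $v$ in such a basis, let $a(v)$ and $b(v)$ be the largest exponents with $v\in I^{a(v)}$ and $v\in J^{b(v)}$. Since

$$(I+J)^t=\sum_{a+b=t}I^aJ^b\subseteq\sum_{a+b=t}\left(I^a\cap J^b\right),$$

the degree-$m$ part of $(I+J)^t$ lies in the span of the basis vectors with $a(v)+b(v)\ge t$. Consequently,

$$\sum_{t\ge1}\dim\left((I+J)^t\right)_m\le\sum_v\,[a(v)+b(v)]=\sum_{t\ge1}\left[\dim(I^t)_m+\dim(J^t)_m\right].$$

Multiplying by $(1-q)^sq^m$ and summing over $m$ proves (7). ∎

### D. The percolation bound

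Assign an arbitrary real *length* to each synapse of $G$. These lengths are a tool of the proof and are unrelated to the weights. Call an input–output path *exposed* if it is strictly shorter than every other path with the same endpoints. Call a path *open* if all its synapses are open.

Let $\nu_q(G)$ be the expected maximum number of open exposed paths, no two of which share a synapse.

**Theorem 1:** *For every wiring $G$ of depth $d>k$, every choice of lengths and every $0<q\le1/2$,*

$$Z_k(G)\ge\frac{\nu_q(G)}{3\,q^{\,j}},\qquad j=\lceil d/k\rceil. \tag{8}$$

The idea is to differentiate a flattening $d$ times with respect to the original weights. In each resulting term, some parameter of the flattening has been differentiated at least $j$ times, and this derivative plays the role of a long segment. The proof has three steps.

**Step 1: Representing the limit.** Let $\Phi$ satisfy (4) with $S$ parameters, and let $F\subset\mathbb C$ be the field generated by its coefficients. Choose $w\in\mathbb C^s$ algebraically independent over $F$. Let $K=\mathbb C((\tau))$ be the field of formal Laurent series.

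We use a standard fact from border complexity (cf. [15, Ch. 20]). If $y$ lies in the Zariski closure of the image of a complex polynomial map $\Phi$, then there is $\theta\in K^S$ such that every entry of $\Phi(\theta)-y$ lies in $\tau\mathbb C[[\tau]]$. One obtains $\theta$ by choosing an algebraic curve whose image has $y$ in its closure, and expanding its coordinates at a point of its smooth completion lying over $y$. We can therefore write

$$\Phi(\theta)=M_G(w)+\tau E, \tag{9}$$

where $E$ has entries in $\mathbb C[[\tau]]$.

**Step 2: Differentiating.** There are derivations $\partial_e$ of the field $\mathbb C$ that vanish on $F$ and satisfy $\partial_ew_{e'}=\delta_{ee'}$. To construct them, complete $w$ to a transcendence basis of $\mathbb C$ over $F$ and take formal partial derivatives. These extend to algebraic extensions because the characteristic is zero.

Let the $\partial_e$ act on $R=K[u_1,\dots,u_s]$ coefficient by coefficient, treating $\tau$ and all the $u_e$ as constants. Then

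$$\Delta\equiv\sum_e u_e\partial_e$$

is a derivation of $R$, with $\Delta w_e=u_e$ and $\Delta u_e=0$. For each $i$, the polynomial $\Delta^r\theta_i$ is either zero or homogeneous of degree $r$ in $u$.

Every input–output path $P$ has $d$ synapses, so $\Delta^dw^P=d!\,u^P$. Applying $\Delta^d/d!$ to (9) thus gives homogeneous polynomials of degree $d$,

$$f_{ba}\equiv\frac1{d!}\Delta^d\,\Phi_{ba}(\theta)=M_G(u)_{ba}+\frac{\tau}{d!}\Delta^dE_{ba}. \tag{10}$$

They have coefficients in $\mathbb C[[\tau]]$ and reduce to $M_G(u)_{ba}$ at $\tau=0$.

On the other hand, the product rule expresses $f_{ba}$ as a linear combination of products of at most $k$ factors $\Delta^r\theta_i$, whose orders $r$ add up to $d$. In each product, some order is at least $j$. Hence every $f_{ba}$ lies in the ideal

$$J\equiv\left(\Delta^r\theta_i:\ 1\le i\le S,\ j\le r\le d\right).$$

Since $j\ge2$ and $q\le1/2$, Lemma 2 gives

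$$\mu(J)\le S\sum_{r=j}^d\frac{q^r}{1-q^r}\le\frac{Sq^j}{(1-q)(1-q^2)}\le3Sq^j. \tag{11}$$

**Step 3: Counting monomials.** Give each monomial the total length of its variables, counted with multiplicity. Define the *leading* monomial of a nonzero polynomial to be its shortest one, breaking ties lexicographically. The leading monomial of a product is then the product of the leading monomials. If $P$ is an exposed path from $a$ to $b$, the leading monomial of $M_G(u)_{ba}$ is $u^P$. Write $f_P\equiv f_{ba}$ in this case.

Let $\mathcal A_t$ be the set of exponent vectors $\alpha\in\mathbb Z_{\ge0}^s$ whose support contains $t$ synapse-disjoint exposed paths. For each $\alpha\in\mathcal A_t$, choose such paths $P_1,\dots,P_t$ and set

$$g_\alpha\equiv\frac{u^\alpha}{u^{P_1}\cdots u^{P_t}}\;f_{P_1}\cdots f_{P_t}\in J^t.$$

This polynomial is homogeneous of degree $|\alpha|$, and its reduction at $\tau=0$ has leading monomial $u^\alpha$. The reductions are therefore linearly independent over $\mathbb C$. It follows that the $g_\alpha$ are linearly independent over $K$, since any dependence could be rescaled by a power of $\tau$ to give a nontrivial dependence at $\tau=0$. Thus

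$$\rho(J^t)\ge\sum_{\alpha\in\mathcal A_t}(1-q)^sq^{|\alpha|}. \tag{12}$$

The summand is the probability of $\alpha$ when its coordinates are independent geometric random variables, each nonzero with probability $q$. The support of $\alpha$ is then distributed exactly as the set of open synapses. So the right side of (12) is the probability that there are $t$ disjoint open exposed paths.

Summing over $t\ge1$ gives $\mu(J)\ge\nu_q(G)$. Together with (11), this proves the theorem. ∎

## III. Which networks resist flattening?

### A. Earlier lower bounds

The closest ancestor of Theorem 1 is the method of Shoup and Smolensky [4], which bounds the dimension spanned by products of $t$ matrix entries. It gives $\Omega(kn^{1+1/k})$ synapses at depth $k$ for certain algebraically complicated $n\times n$ matrices. Raz [5], Kumar and Volk [6] and Narayanan [7] developed this approach with the aim of finding more explicit hard objects. For Kronecker powers of a matrix with algebraically independent entries, a bound of $n^{1+1/(2k^2)}$ was recently proved in [8], where the product rule is also applied to the weights of a linear circuit. Pudlák [9] proved $\Omega(kn^{1+1/k})$ for the Fourier transform, assuming bounded weights.

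Applied directly to our networks, the Shoup–Smolensky count compares roughly $D^{dt}$ with $(S/t)^{kt}$, for $t$ of order $n$. This leads to the smooth estimate $S\gtrsim nD^{d/k}$. It already separates different depths, and it has the right order when $k$ divides $d$. For the removal of one layer, however, it gives a cost of only $D^{1/k}$, whereas we will find that the true cost is $D$. To our knowledge, matching bounds for every pair of fixed depths are new.

Merging is not always optimal. When the weights of a butterfly are tied so that it computes a Kronecker power, there are polynomially smaller flattenings [10]. For nonlinear targets, Safran [11] has proved an exponential separation between any two adjacent depths of ReLU networks at constant error, on a domain of exponential radius. A linear target admits at most a quadratic separation.

Our proof also borrows two tools from elsewhere. Counting leading monomials after multiplying by arbitrary monomials is familiar from Kayal's method of shifted partial derivatives [12]. Bases adapted to two filtrations are used to control average orders of vanishing in Diophantine and algebraic geometry [16, 17].

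### B. A no-flattening theorem for regular networks

Call a wiring *$D$-regular* if every hidden neuron has exactly $D$ incoming and $D$ outgoing synapses. Say that it has *unique paths* if no two neurons are joined by more than one directed path.

**Theorem 2:** *Let $D\ge2$. Every $D$-regular wiring of depth $d$ with unique paths and generic weights satisfies, for all $1\le k<d$,*

$$\frac{D^{\lceil d/k\rceil-1}}{3d^3}\le C_k\le D^{\lceil d/k\rceil-1}. \tag{13}$$

To prove this, note that regularity forces every layer to have $s/d$ synapses. A block of $r$ consecutive layers is then crossed by $(s/d)D^{r-1}$ paths. Merging $k$ blocks of at most $j$ layers each gives the upper bound.

For the lower bound, every input–output path is exposed, because it has no competitor. We take the critical value $q=1/D$, at which the expected number of open input–output paths is $s/(dD)$.

For a path $P$, let $Y_P$ count the open paths that share a synapse with $P$, including $P$ itself. By uniqueness of paths, the shared synapses form an interval of $P$. If this interval has $r$ synapses, there are at most $D^{d-r}$ ways to complete it. Given that $P$ is open, each completion meeting $P$ in exactly this interval is open with probability $q^{d-r}$. Each interval thus contributes at most 1 to the mean, and

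$$\mathbb E[Y_P\mid P\text{ open}]\le d(d+1)/2\le d^2.$$

Now order the open paths at random, and keep each one that precedes all other open paths with which it shares a synapse. The kept paths are disjoint, and an open path $P$ is kept with probability $1/Y_P$. Jensen's inequality gives

$$\nu_q(G)\ge\frac{s}{dD}\cdot\frac1{d^2}.$$

Lemma 1 and Theorem 1 now yield $N_k\ge sD^{j-1}/(3d^3)$. ∎

The main example is the radix-$D$ butterfly. Each $V_i$ consists of the $n=D^d$ strings of length $d$ over $D$ symbols, and layer $i$ connects strings that agree outside position $i$. Since $s=dnD$, the proof above gives, for generic weights,

$$\frac{1}{3d^2}\,n^{1+\lceil d/k\rceil/d}\le N_k\le k\,n^{1+\lceil d/k\rceil/d}. \tag{14}$$

For example, a generic four-layer butterfly has $4n^{5/4}$ synapses. It needs $\Theta(n^{3/2})$ with three layers, and the same order suffices with two. For $D=2$, which is the wiring of the fast Fourier transform, equation (14) determines $N_k$ at every smaller depth up to powers of $\log n$.

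### C. A no-flattening theorem for random networks

We now turn to the random wiring considered in [1], with any number of layers. Each $V_i$ has $n$ neurons, and each possible synapse is present independently with probability $p$. The nonzero weights in [1] all equal 1. We instead draw them independently from a distribution with a density.

**Theorem 3:** *Fix $d>k\ge1$ and $\delta>0$, and let $j=\lceil d/k\rceil$. There are $c>0$ and $n_0$, depending only on $d$ and $\delta$, such that for all $n\ge n_0$ and all $1/n\le p\le1$, this random network satisfies*

$$c\,\min\left\{(np)^{j-1},\,p^{-1/k}\right\}\le C_k\le c^{-1}\min\left\{(np)^{j-1},\,p^{-1}\right\} \tag{15}$$

*with probability at least $1-\delta$.*

The proof is in Appendix A. The new difficulty is that many paths may join the same input and output, and this is where we use the freedom to choose lengths.

With $D=np$, the two sides of (15) match whenever $D^{k(j-1)+1}\le n$, and in particular whenever $D\le n^{1/d}$. This establishes the staircase of Section I A. They also match at every density when $k=1$, where the cost saturates at the order $1/p$ found in [1]. If $p=n^{-\beta}$ for any fixed $0<\beta<1$, removing even one layer costs a positive power of $n$.

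### D. How expensive can one layer be?

Let $W_k(s)$ be the largest value of $N_k$ over all layered linear networks with $k+1$ layers and at most $s$ synapses. The numbers of inputs and outputs are unrestricted.

**Theorem 4:** *For every $k\ge1$ there is $c_k>0$ such that, for all $s\ge(k+1)2^k$,*

$$c_k\,s^{1+1/k}\le W_k(s)\le6\,s^{1+1/\min(k,3)}. \tag{16}$$

*In particular, $W_1(s)=\Theta(s^2)$, $W_2(s)=\Theta(s^{3/2})$ and $W_3(s)=\Theta(s^{4/3})$.*

For the lower bound, take a radix-$D$ butterfly with $k-1$ layers, which is a single neuron if $k=1$. Attach $D$ new inputs to each of its first neurons and $D$ new outputs to each of its last neurons. The result is $D$-regular with unique paths, and has $k+1$ layers of $D^k$ synapses each. With generic weights, Theorem 2 gives

$$N_k\ge\frac{D^{k+1}}{3(k+1)^2}.$$

Choosing $D=\lfloor(s/(k+1))^{1/k}\rfloor\ge2$ proves the claim. (For $k\le2$, this lower bound also follows from elementary parameter counting.)

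The upper bound for $k=1$ is immediate, since there are at most $s^2$ paths. For larger $k$, call a neuron *light* if it has at most $T$ outgoing synapses, and *heavy* otherwise. There are at most $s/T$ heavy neurons. Let $L_i$ and $H_i$ be the diagonal projections onto the light and heavy neurons of $V_i$. Then $A_{i+1}L_iA_i$ has at most $sT$ nonzero entries.

For $k=2$, write

$$A_3A_2A_1=A_3\,(A_2L_1A_1)+(A_3A_2H_1)\,A_1.$$

We treat each parenthesis as one layer and run the two terms in parallel. The matrix $A_3A_2H_1$ has at most $s$ nonzero rows and $s/T$ nonzero columns. The total is at most $s+sT+s^2/T$, which is at most $3s^{3/2}$ for $T=s^{1/2}$.

For $k\ge3$, replace the first four layers by three, using

$$A_4A_3A_2A_1=A_4\,A_3\,(A_2L_1A_1)+(A_4L_3A_3)\,A_2\,(H_1A_1)+A_4\,(H_3A_3A_2H_1)\,A_1.$$

The last parenthesis has at most $(s/T)^2$ nonzero entries. Including the untouched layers, the total is at most $3s+2sT+(s/T)^2$, which is at most $6s^{4/3}$ for $T=s^{1/3}$. ∎

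### E. Hierarchical processes

It is argued in [1] that efficient inference often requires about as many layers as there are steps in the process generating the data. Theorem 3 supplies a model in which not a single one of these layers can be spared.

Choose a class $a$ uniformly from $\{0,1,\dots,n\}$. Let $y_0$ be the $a$-th standard basis vector of $\mathbb R^n$, with $y_0=0$ for the background class $a=0$. Generate $y_i=A_iy_{i-1}$ for $i=1,\dots,d$, and observe $x=y_d+\xi$, where $\xi$ is standard Gaussian noise. With $M=A_d\cdots A_1$, Bayes' theorem gives the log-odds

$$\ln\frac{\Pr(a\mid x)}{\Pr(0\mid x)}=(M^{\mathsf T}x)_a-\tfrac12(M^{\mathsf T}M)_{aa},\qquad a=1,\dots,n. \tag{17}$$

**Corollary:** *Fix $d\ge2$, $0<\beta<1$ and $\delta>0$, and draw the $A_i$ as in Theorem 3 with $p=n^{-\beta}$. For large $n$, the following holds with probability at least $1-\delta$. The log-odds (17) are computed exactly at depth $d$ with $O(n^{2-\beta})$ synapses. Approximating them to arbitrary accuracy at any smaller depth requires $\Omega(n^{2-\beta+\zeta})$ synapses, where $\zeta=\min\{1-\beta,\ \beta/(d-1)\}>0$.*

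Indeed, the function (17) is affine with Jacobian $A_1^{\mathsf T}\cdots A_d^{\mathsf T}$, which is again a random network of the kind in Theorem 3. The lower bound in Appendix A is proved for $Z_k$, so Lemma 1 applies to this function with $k=d-1$. ∎

## IV. Conclusions

We have determined the cost of partially flattening two natural families of linear networks with generic weights: sufficiently sparse random networks, and regular networks with unique paths. At fixed depth $d$ and arbitrary accuracy, the cost is $\Theta(D^{\lceil d/k\rceil-1})$ in both cases. Rewiring, skip connections, large weights and tame nonlinearities together improve on merging by at most a constant factor. The reason is that every flattening, once differentiated, obeys the same percolation inequality as a flattening built from shortcuts.

Several questions remain open:

- **Denser networks.** For $k\ge2$, the bounds in Theorem 3 separate once $D^{k(j-1)+1}$ exceeds $n$.
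- **The worst case.** For $k\ge4$, we know only that the exponent in Theorem 4 lies between $1+1/k$ and $4/3$.
- **Special weights.** Our lower bounds do not cover weights that all equal 1, or the particular weights of the Fourier transform.
- **Fixed accuracy.** Our lower bounds hold for all sufficiently small $\epsilon$, but we have not estimated how small, and the threshold may depend on the network.

## Appendix A: The no-flattening theorem for random networks

Here we prove Theorem 3. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $p\in[1/n,1]$. Since $n^2p\ge n$, the number $s$ of synapses lies between $dn^2p/2$ and $2dn^2p$ with probability $1-o(1)$.

### 1. Proof of the upper bound

Divide the layers into $k$ consecutive blocks of at most $j$ layers each, and merge each block. A product of $r\le j$ layers has at most $n^2$ nonzero entries. It also has at most as many nonzero entries as there are paths across it, and the expected number of these paths is $n(np)^r\le n(np)^j$.

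The expected number of synapses after merging is therefore at most

$$k\,n^2p\,\min\{(np)^{j-1},\,p^{-1}\}.$$

By Markov's inequality, this is exceeded by a factor $4/\delta$ with probability at most $\delta/4$. Dividing by $s$ gives the upper bound in (15).

### 2. Proof of the lower bound

The weights are almost surely generic, so by Lemma 1 it suffices to bound $Z_k(G)$.

**Discarding surplus layers.** Put

$$d_0\equiv k(j-1)+1,\qquad n'\equiv\lfloor n/3^d\rfloor.$$

Then $k<d_0\le d$ and $\lceil d_0/k\rceil=j$.

With probability $1-o(1)$, there are $n'$ neuron-disjoint paths from $V_{d_0}$ to $V_d$. To find them, start with $\lfloor n/2\rfloor$ neurons of $V_{d_0}$ and extend greedily, one layer at a time. Whatever happened earlier, each current endpoint has a synapse to an unused neuron of the next layer with probability at least

$$1-(1-1/n)^{n/2}\ge1-e^{-1/2}>0.39.$$

By the law of large numbers, at least a third of the paths survive each of the at most $d-2$ steps, with probability $1-o(1)$.

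Give these $n'$ paths weight 1, and give all other synapses after $V_{d_0}$ weight 0. Keep only their starting neurons in $V_{d_0}$, and keep $n'$ predetermined neurons in each earlier layer. This shows that $Z_k(G)\ge Z_k(G')$, where $G'$ is the wiring of depth $d_0$ on the kept neurons. Our choices depended only on the later layers, so the synapses of $G'$ are still present independently with probability $p$.

**Choosing lengths.** Define

$$B\equiv\min\{np,\ p^{-1/(d_0-1)}\},\qquad \gamma\equiv\min\left\{\frac{3^{-d}}2,\ \frac{\delta}{32d^2}\right\},\qquad h\equiv\lceil\gamma B/p\rceil.$$

Then

$$B\ge1,\qquad pB^{d_0-1}\le1,\qquad B^{j-1}=\min\{(np)^{j-1},\,p^{-1/k}\}. \tag{A1}$$

For large $n$, we also have $h\le\gamma n+1\le n'$.

Divide each layer of $G'$ into $L=\lfloor n'/h\rfloor\ge n'/(2h)$ groups of $h$ neurons, labeled $0,\dots,L-1$. Delete any leftover neurons from $G'$. Give a synapse from group $x$ to group $x'$ the length $(x-x')^2$. Using convexity to make straight paths shortest is a familiar device from the study of distance preservers [18].

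A *line* is a sequence of labels $(x_0,\dots,x_{d_0})$ in arithmetic progression. It is specified by any two end labels that are congruent modulo $d_0$. By the Cauchy–Schwarz inequality, the number of lines is $\Lambda\ge L^2/d_0$.

Call a path *straight* if its labels form a line. We need two facts:

1. Straight paths on different lines share no synapse, because two consecutive labels determine the line.
2. A path that has the same endpoints as a straight path, and is no longer, follows the same line. This is because a sum of squares of increments with a prescribed total is minimized only by equal increments.

**Counting open paths.** Set

$$q\equiv\frac{\gamma^2}{hp}\le\frac\gamma B\le\frac12.$$

We first average over both the wiring and the percolation. Each potential synapse is then present and open with probability $pq$, independently of the others, and $hpq=\gamma^2$.

Let $X$ be the number of open straight paths. Its mean is

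$$\bar X=\Lambda h^{d_0+1}(pq)^{d_0}=\Lambda h\gamma^{2d_0}\ge\frac{\gamma^{2d}\,n'^2}{4dh}. \tag{A2}$$

Since $h\le n'$, this tends to infinity uniformly in $p$.

Condition on a particular straight path $P$ being open. Any nonempty set $T$ of its synapses touches at least $|T|+1$ neurons. Hence at most $h^{d_0-|T|}$ potential straight paths share exactly the synapses $T$ with $P$. Each of them is open with conditional probability $(pq)^{d_0-|T|}$.

Summing over the proper nonempty subsets $T$, the expected number of other open straight paths sharing a synapse with $P$ is at most

$$2^d\gamma^2\le\gamma. \tag{A3}$$

Paths that share no synapse are open independently, so this also gives $\operatorname{Var}X\le(1+\gamma)\bar X\le2\bar X$.

**Most of these paths are exposed.** Suppose that $P$ is not exposed. By fact 2, another path of $G'$, not necessarily open, has the same endpoints and follows the same line. It contains a *detour*: a path of $r\ge2$ synapses along this line that joins two neurons of $P$ and otherwise avoids $P$.

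If $h=1$, there are no detours. If $h\ge2$, then $\gamma B/p>1$, so $hp\le2\gamma B$. Conditioning on $P$ does not affect the synapses of a detour. By (A1), the expected number of detours between two given neurons of $P$ is thus at most

$$h^{r-1}p^r\le p\,(2\gamma B)^{r-1}\le2\gamma\,pB^{d_0-1}\le2\gamma.$$

There are $\binom{d_0}2$ possible pairs of ends. So $P$ fails to be exposed with conditional probability at most $d^2\gamma$.

**Combining the estimates.** Let $Y$ count the open straight paths that are not exposed or that share a synapse with another open straight path. The preceding bound and (A3) give $\mathbb EY\le2d^2\gamma\bar X$. The remaining $X-Y$ paths are open, exposed and disjoint. Therefore

$$\nu_q(G')\ge\mathbb E[X\mid G']-\mathbb E[Y\mid G'].$$

The first term has mean $\bar X$ and variance at most $\operatorname{Var}X\le 2\bar X$. By Chebyshev's inequality, it is at least $3\bar X/4$ with probability $1-o(1)$. By Markov's inequality, the second term exceeds $\bar X/4$ with probability at most $8d^2\gamma\le\delta/4$. Outside these exceptional events, $\nu_q(G')\ge\bar X/2$.

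Finally, $1/q\ge hp$ and $1/q\ge B$, so $q^{-j}\ge hp\,B^{j-1}$. Theorem 1 and (A2) give

$$Z_k(G)\ge Z_k(G')\ge\frac{\bar X}{6q^j}\ge\frac{\gamma^{2d}}{24d}\,n'^2p\,B^{j-1}.$$

Dividing by $s\le2dn^2p$ and using (A1) yields the lower bound in (15). The total failure probability for the two bounds is at most $\delta/2+o(1)$, which completes the proof. ∎

## Appendix B: Why tame nonlinearities do not help

Here we prove Lemma 1. We use three standard properties of o-minimal structures [13]:

1. A definable function of one variable is differentiable outside a finite set.
2. The boundary of a definable subset of $\mathbb R^n$ has measure zero.
3. In a definable family of subsets of $\mathbb R$, every member is a union of at most $\kappa$ intervals and points, where $\kappa$ depends only on the family.

Let $M=M_G(w)$ have $n$ columns and $m$ rows, and suppose that $S=N_k(f)$ is finite. After isolated hidden neurons are deleted, there are only finitely many graphs with at most $S$ synapses, and finitely many ways to assign activations. Hence one fixed architecture approximates $f$ to every accuracy.

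Let $\Phi(\theta)$ be the matrix of the *linear* network on this graph with weights $\theta$. The map $\Phi$ has integer coefficients, degree at most $k$ and at most $S$ variables. We will show that $M$ lies in the closure of its image.

Given $\eta>0$, choose $0<\lambda\le1$ so that $\|f(x)-f(0)-Mx\|_\infty\le\eta\lambda$ on the cube $Q=[-\lambda,\lambda]^n$. Then choose a network $g$ with our architecture that is within $\eta\lambda$ of $f$. The residual

$$\psi(x)\equiv g(x)-f(0)-Mx$$

satisfies $\|\psi\|_\infty\le2\eta\lambda$ on $Q$.

Consider a line parallel to the $a$-th axis. The points on it where $\partial\psi_b/\partial x_a$ exists and exceeds $\sqrt\eta$ form at most $\kappa$ intervals and points. By property 3, $\kappa$ depends only on the architecture, since the weights, biases, line and threshold are all parameters of one definable family. By the mean value theorem, each of these intervals meets $Q$ in a length of at most $4\lambda\sqrt\eta$. The same holds where the derivative is below $-\sqrt\eta$.

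By Fubini's theorem, the points where some partial derivative of $\psi$ exceeds $\sqrt\eta$ in absolute value fill at most a fraction $4\kappa nm\sqrt\eta$ of $Q$. This is less than 1 for small $\eta$.

By properties 1 and 2, almost every point of $Q$ has the following further property. The argument of each activation function is either locally constant or a point where that activation is differentiable. At such a point, the chain rule shows that the Jacobian of $g$ equals $\Phi(\theta)$. Here $\theta$ is obtained by multiplying each weight by the slope of the activation that it feeds, with slope zero for locally constant neurons.

Some point of $Q$ therefore yields a matrix $\Phi(\theta)$ whose entries are all within $\sqrt\eta$ of those of $M$. Letting $\eta\to0$ gives $M\in\overline{\Phi(\mathbb C^S)}$.

Since $\Phi$ has rational coefficients, this closure is cut out by polynomials with rational coefficients. Each of them vanishes at $M_G(w)$. Because $w$ is generic, each must then vanish at $M_G(w')$ for every $w'\in\mathbb C^s$. Thus $\Phi$ satisfies (4), and $S\ge Z_k(G)$. ∎
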